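# A Sharp Step Size Threshold for the Global Convergence of Alternating Proximal Splitting on ℓ₀ Overlapping Group Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured sparse models are often fitted by separating the regularizer from its linear operator. The alternating Forward-Backward splitting (AFBS) method of Zhang, Qian, and Gong takes this approach. Its global convergence theorem assumes that the operator is surjective, which is never true for overlapping groups. In this paper, we determine how far this assumption can be removed. We consider least squares with a weighted ℓ₀ group penalty, a fixed penalty parameter, and ties resolved toward zero. We prove that AFBS converges on all instances if and only if the groups are pairwise nested or disjoint, or the step size is at most $1/L$, where $L$ is the smoothness bound used by the method. For every step size between $1/L$ and $2/L$, we give an instance with three variables on which the selected group alternates forever. Steps of size at most $1/L$ always yield linear convergence. Even then, for a suitably small penalty parameter, the selection can change $2^{\Omega(d)}$ times on a well-conditioned problem with $d$ variables. Under the same conditions, disjoint groups allow only $O(d)$ changes.

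## Introduction

Prior knowledge about which variables act together is valuable in high dimensional estimation. It is commonly expressed through a problem of the form

$$\min_{x\in\mathbb R^d} f(x)+g(Dx),$$

where $f$ is a smooth loss, $g$ is a simple penalty, and $D$ describes groups or a graph. Zhang, Qian, and Gong (2016) replace this problem by the minimization of

$$F(x,z)=f(x)+g(z)+\frac\rho2\|z-Dx\|^2 .$$

Their AFBS method takes a gradient step in $x$ and minimizes exactly in $z$:

$$x_{k+1}=x_k-\frac1\eta\big[\nabla f(x_k)+\rho D^T(Dx_k-z_k)\big],\qquad z_{k+1}\in\operatorname*{argmin}_z F(x_{k+1},z). \tag{1}$$

They use the Kurdyka-Łojasiewicz (KL) inequality to show that $\{(x_k,z_k)\}$ has finite length and converges to a critical point. The sequence $\{z_k\}$ matters here because the selected groups are read from it. In general $x_k$ is not sparse.

Their theorem requires $D$ to be surjective. However, $D$ has repeated rows whenever two groups overlap, and dependent rows whenever a graph has a cycle. The theorem therefore leaves these two motivating cases open.

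Earlier work covers parts of this gap. A proximal term in the $z$-update removes the need for surjectivity (Attouch et al. 2010; Bolte, Sabach, and Teboulle 2014), and Bian, Tao, and Wu (2026) treat rank deficient operators with a safeguarded ADMM. Both approaches change the algorithm. For the $x$-sequence alone, convergence follows from arguments used in DC programming (Liu, Pong, and Takeda 2019), and linear rates for minima of quadratics follow from KL exponent calculus (Li and Pong 2018). Support stabilization is classical for iterative hard thresholding (Blumensath and Davies 2008), where every change of support forces a jump of the iterate. That argument fails when two overlapping groups can replace each other. General identification theorems assume nondegeneracy (Hare and Lewis 2004). On the negative side, Tao (2026a; 2026b) gives nonconvergent primal and dual sequences for variable-smoothing splitting methods, which differ from (1).

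In this paper, we settle the question for the unmodified iteration (1) on weighted ℓ₀ group least squares, with ties resolved toward zero. Any two groups that overlap without being nested permit nonconvergence at every step size in $(1/L,2/L)$. The examples involve no ties and work from an open set of starting points. We also prove convergence in all remaining cases, without any rank, coercivity, or nondegeneracy assumption. The main tool is a lemma on greedy switching among positive semidefinite matrices.

We then show that shortening the step gives only a qualitative remedy. The trajectory has finite length, but this length can be exponential in the dimension. For general smooth strongly convex losses, even convergence can fail with arbitrarily short steps.

## Problem Formulation

Zhang, Qian, and Gong (2016) make three assumptions:

**(A1)** $DD^T\succeq\mu_0I$ for some $\mu_0>0$.

**(A2)** $\nabla f$ is Lipschitz, and $g$ is proper and lower semicontinuous with a computable proximal map.

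**(A3)** $f(x)+g(Dx)$ is coercive.

We keep only (A2). Let $L_f$ be the least Lipschitz constant of $\nabla f$, and put $L=L_f+\rho\|D\|^2$. Throughout, $\rho>0$ and $\eta>L/2$ are fixed. We call the step **short** if $\eta\ge L$ and **long** otherwise. We assume that $z_0$ minimizes $F(x_0,\cdot)$, which can be arranged by discarding one iterate. For $F_k=F(x_k,z_k)$, the descent lemma gives

$$F_k-F_{k+1}\ge(\eta-L/2)\|x_{k+1}-x_k\|^2. \tag{2}$$

The matrix $D$ consists of row blocks $D_1,\dots,D_K$, and

$$g(z)=\sum_{i=1}^K\zeta_i(\|z^i\|),$$

where each $\zeta_i:[0,\infty)\to[0,\infty)$ is nondecreasing and lower semicontinuous. Let $\pi_i(r)$ be the smallest minimizer of $\zeta_i(t)+\frac\rho2(t-r)^2$ over $t\ge0$. We resolve ties toward zero, so $z_k^i$ has norm $\pi_i(\|D_ix_k\|)$ and the direction of $D_ix_k$.

We have $0\le\pi_i(r)\le r$. Adding the optimality inequalities at two arguments shows that $\pi_i$ is nondecreasing. Since limits of minimizers are minimizers, $\pi_i$ is also left continuous.

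Two penalties are of particular interest.

- For the **ℓ₀ penalty** $\zeta_i(t)=\lambda_i\mathbf I(t\ne0)$ with $\lambda_i>0$, we have $\pi_i(r)=0$ up to the threshold $\tau_i=\sqrt{2\lambda_i/\rho}$.
- For the **capped-ℓ₁ penalty** $\zeta_i(t)=\lambda\min(t,\theta)$, we have $\pi_i(r)=(r-\lambda/\rho)_+$ up to a threshold $\tau_i>0$.

In both cases $\pi_i(r)=r$ for $r>\tau_i$, and $\pi_i(\tau_i)<\tau_i$. We call

$$S_k=\{i:\|D_ix_k\|>\tau_i\}$$

the **selection** at iteration $k$. Each change of selection moves $z_k$ by at least $\min_i(\tau_i-\pi_i(\tau_i))$. Hence $z_k$ can converge only if $S_k$ is eventually constant.

For the ℓ₀ penalty, define

$$\Phi_S(x)=f(x)+\sum_{i\in S}\lambda_i+\frac\rho2\sum_{i\notin S}\|D_ix\|^2 .$$

Then (1) becomes

$$x_{k+1}=x_k-\frac1\eta\nabla\Phi_{S_k}(x_k),\qquad F_k=\Phi_{S_k}(x_k)=\min_S\Phi_S(x_k). \tag{3}$$

**Example 1 (Overlapping Groups)** Here $D_i$ extracts the coordinates in a group $G_i$. Two groups *cross* if they intersect and neither contains the other. A family without crossing groups is *laminar*. Assumption (A1) holds only for disjoint groups. By the *ℓ₀ group model* we mean this choice of $D$ with the ℓ₀ penalty and $f(x)=\frac12\|Ax-y\|^2$.

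**Example 2 (Graph-guided Fusion)** Here each $D_i$ is one row of the incidence matrix of a graph. Assumption (A1) holds only for forests.

## Proposed Constructions

Our basic instance has variables $x=(\alpha,\beta,t)$ and groups $\{\alpha,t\}$ and $\{\beta,t\}$. Take

$$f(x)=\tfrac12(\alpha^2-\alpha\beta+\beta^2)+\tfrac5{16}\big(t-\tfrac65\big)^2,\qquad \rho=\tfrac18,\quad \lambda_1=\lambda_2=\tfrac1{16},\quad \eta=1 .$$

Both thresholds equal 1 and $L=7/4$, so the step is long. When only the first group is selected, (3) maps

$$(\alpha,\beta,t)\mapsto\Big(\frac\beta2,\ \frac\alpha2-\frac\beta8,\ \frac{t+3}4\Big).$$

When only the second is selected, $\alpha$ and $\beta$ exchange roles. From $x_0=(1,0,3/4)$ we obtain

$$x_k=\begin{cases}(2^{-k},\,0,\,1-4^{-k-1}),&k\text{ even},\\ (0,\,2^{-k},\,1-4^{-k-1}),&k\text{ odd}.\end{cases}$$

Indeed, at these points one group has squared norm above $1+4^{-k}/2$ and the other has norm below 1. Thus $x_k\to(0,0,1)$, while $\|z_{k+1}-z_k\|>\sqrt2$ for every $k$. The two jumps in $z_k$ cancel on the shared variable, so the descent inequality (2) does not control them.

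This instance relies on a negative eigenvalue of the iteration matrix, which short steps exclude. For short steps, we use a pair of crossing groups as a relay that records the sign of a small signal. Three relays turn a square wave into one of triple frequency. We connect $n$ such stages at decreasing scales, so that later stages barely disturb earlier ones. Separating scales in this way is familiar from lower bounds for $k$-means (Vattani 2011), and multiplying oscillations by composition is familiar from Telgarsky (2016).

## Convergence Analysis

The first theorem extends the basic instance to every long step and every family with crossing groups.

**Theorem 1** *Let $\omega\in(1/2,1)$.*

*(i) Let a family of groups contain crossing groups $G_1,G_2$. There is an instance of the ℓ₀ group model with this family, an invertible $A$, and $\eta=\omega L$, with the following property. For a nonempty open set of starting points, every $z$-update has a unique solution and $S_k$ alternates between $\{1\}$ and $\{2\}$. The weights $\lambda_i$ can be taken equal if some variable in $G_1\cap G_2$ belongs to no other group.*

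*(ii) For the capped-ℓ₁ penalty with any prescribed $\lambda,\theta,\rho>0$, there is a least squares instance with three variables, two groups, an invertible $A$, and $\eta=\omega L$, on which this alternation occurs without ties from some starting point.*

These instances are semi-algebraic and satisfy (A2) and (A3). Thus (A1) is needed even for the conclusion $\|z_{k+1}-z_k\|\to0$. The equal weight case includes the chain of groups used in the experiments of Zhang, Qian, and Gong (2016).

The next theorem shows that the range of steps in Theorem 1(i) cannot be enlarged.

**Theorem 2** *Let $f(x)=\frac12\|Ax-y\|^2$ and let $g$ be the ℓ₀ penalty. The matrices $A,D_1,\dots,D_K$ are arbitrary.*

*(i) The sequence $\{x_k\}$ converges R-linearly.*

*(ii) If $\eta\ge L$, then $S_k$ is eventually constant, and $\{(x_k,z_k)\}$ converges R-linearly to a critical point of $F$.*

Crossing is also necessary. Part (i) below is the standard KL argument, included for completeness. Part (ii) replaces surjectivity by monotonicity.

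**Theorem 3** *Let $f$ and the penalties $\zeta_i$ be arbitrary within our formulation.*

*(i) If $\{x_k\}$ is bounded and $F$ has the KL property, then $\{x_k\}$ has finite length.*

*(ii) Suppose that $x_k\to x_*$, and that either every $D_i$ has one row or $D$ describes a laminar family. Then $\{(x_k,z_k)\}$ converges to a critical point $(x_*,z_*)$ of $F$. For the ℓ₀ and capped-ℓ₁ penalties, $\|z_k-z_*\|\le\|D\|\|x_k-x_*\|$ for large $k$, and $\{z_k\}$ has finite length whenever $\{x_k\}$ does.*

In particular, bounded sequences for the graph-guided models with the KL property converge on every graph. For groups, Theorems 1(i), 2, and 3(ii) give a complete classification.

**Corollary 1** *Fix a family of groups and $\omega>1/2$. AFBS with $\eta=\omega L$ converges on every instance of the weighted ℓ₀ group model, from every starting point, if and only if the family is laminar or $\omega\ge1$.*

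We now ask how many times the selection can change under short steps. Consider the ℓ₀ group model with an invertible $A$ and a common threshold $\tau$. Let $\hat x=A^{-1}y$ and $\kappa=\eta/\lambda_{\min}(A^TA)$. To exclude effects of a distant initialization, we require

$$\|x_0-\hat x\|\le\kappa\rho\tau\sqrt K/\eta . \tag{4}$$

**Theorem 4** *(i) If the groups are disjoint, $\eta\ge L$, and (4) holds, then the selection changes at most $20\kappa^2K$ times.*

*(ii) For every $n\ge1$ and $\omega\ge1$, there are an instance and a starting point satisfying (4) such that:*

- *there are $d=10n+2$ variables and $K=7n+2$ groups;*
- *each group has at most two variables, and each variable lies in at most two groups;*
- *$A^TA$ has condition number below 2, $\eta\ge\omega L$, $\kappa\le3\omega$, and $\tau=1$;*
- *the selection changes at each of the first $3^n-1$ iterations, without ties.*

*In particular, $\sum_k\|z_{k+1}-z_k\|\ge3^n-1$. These changes persist under sufficiently small perturbations of $A$, $y$, and $x_0$.*

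Finally, Theorem 2(ii) does not extend to all losses allowed by (A2) and the KL property.

**Theorem 5** *For every $\omega\ge1$, there is an instance with four variables, two ℓ₀-penalized groups, a strongly convex $C^\infty$ loss, and $\eta\ge\omega L$, on which $S_k$ alternates forever without ties from some starting point. It satisfies (A2), (A3), and the KL property with exponent $1/2$.*

**Remark** These are worst-case results in exact arithmetic. In the ℓ₀ group model with a fixed invertible $A$ and fixed $y$ and $\rho$, nonconvergence is possible for only finitely many values of a common weight $\lambda$. Indeed, the limit minimizes some $\Phi_S$, these minimizers do not depend on $\lambda$, and some group must have norm $\tau$ at the limit. In contrast, the behavior in Theorem 4(ii) occurs on an open set of data. That set and the ratio $\rho/\eta$ are small and depend on $n$. All proofs are in the supplemental material.

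## Conclusion

In this paper, we have determined when AFBS converges on weighted ℓ₀ group least squares without surjectivity. Laminar families allow every step size below $2/L$, while all other families guarantee convergence exactly up to $1/L$. Within that range, overlap can still increase the number of selection changes from linear to exponential. For crossing groups and short steps, we have not settled convergence for analytic nonquadratic losses or for the capped-ℓ₁ penalty in general.

## Supplemental Material

A quadratic with positive definite Hessian equals $\frac12\|Ax-y\|^2$ up to a constant, for some invertible $A$. We use this fact to specify losses.

### Proof of Theorem 1

**(i)** Label the coordinates so that $1\in G_1\setminus G_2$, $2\in G_2\setminus G_1$, and $3\in G_1\cap G_2$. Put $\eta=1$, $m=\|D\|^2$, and $b_0=1/\omega-1\in(0,1)$. Choose $\rho>0$ with $(m+2)\rho<\min(b_0,1-b_0)$. For $b\in[b_0-(m+1)\rho,\,b_0]$, define

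$$B=\begin{pmatrix}-\rho&b\\ b&-\rho\end{pmatrix}\oplus(b^2-\rho)\oplus0_{d-3},\qquad H=I-B-\rho D^TD .$$

Let $f(x)=\frac12x^THx-c^Tx$ with $c=(1-b^2)e_3$. Since $B\preceq bI$ and $b+m\rho<1$, we have $H\succ0$. Also $\lambda_{\min}(B)=-b-\rho$, so

$$1+b+\rho\le L\le1+b+(m+1)\rho .$$

By continuity, some $b$ in the interval gives $L=1+b_0$, that is, $\eta=\omega L$. Fix this $b$, and note that $\rho<\min(b,1-b)$.

Choose the weights so that $\tau_i=2$ if $i\ge3$ and $3\in G_i$, and $\tau_i=1$ otherwise. The iteration (3) is

$$x_{k+1}=\Big(B+\rho\sum_{i\in S_k}D_i^TD_i\Big)x_k+c. \tag{5}$$

Start at $x_0=(p,-q,1-h,w)$, where $w\in\mathbb R^{d-3}$ and

$$0<p<\tfrac13,\qquad q>0,\qquad q^2+\|w\|^2<h<p^2/2 .$$

These inequalities define a nonempty open set. We claim that, for even $k$,

$$x_k=(p_k,\,-b^kq,\,1-b^{2k}h,\,w_k),\qquad p_k=b^kp+k\rho b^{k-1}q,\qquad\|w_k\|\le b^k\|w\|,$$

and that the same holds for odd $k$ with the first two coordinates exchanged.

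Assume the claim for an even $k$. Then

$$\|D_1x_k\|^2\ge1+b^{2k}(p^2-2h)>1,\qquad \|D_2x_k\|^2\le1-b^{2k}(h-q^2-\|w\|^2)<1 .$$

Since $k\rho b^{k-1}\le\rho/(1-b)<1$, we have $p_k\le2p$. The coordinates other than the third therefore have total squared norm at most $4p^2+h<1$. Hence all other groups lie strictly below their thresholds, and $S_k=\{1\}$.

By (5), the first three coordinates become $-b^{k+1}q$, $\ bp_k+\rho b^kq=p_{k+1}$, and $1-b^{2k+2}h$. Each remaining coordinate is multiplied by $0$ or by $\rho<b$. This proves the claim for $k+1$. The odd case is symmetric and gives $S_k=\{2\}$.

**(ii)** Rescaling the variables and the objective, with $\eta$ rescaled accordingly, preserves the selections and the ratio $\eta/L$. We may therefore assume that the threshold is 1 and that $\rho$ is as in (i). Use the instance of (i) with groups $\{1,3\}$ and $\{2,3\}$, so that

$$H=\begin{pmatrix}1&-b\\-b&1\end{pmatrix}\oplus(1-b^2-\rho).$$

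Let $a=\lambda/\rho$ after rescaling. If $a\ge1$, the update is hard thresholding and (i) applies.

If $a<1$, write $t$ for the third coordinate and add $\frac\rho2(t-a)^2$ to $f$. This leaves $L_f=1+b$ unchanged. Take $q=0$ and $0<h<\min(1-a,p^2/2)$. Along the orbit in (i), the unselected group equals $(0,t)$ with $a<t<1$. It contributes $\rho ae_3$ to the gradient in (1), and the added term contributes $\rho(t-a)e_3$. Their sum is $\rho te_3$, exactly as in (i). The orbit is therefore unchanged. ∎

### Proof of Theorem 2

The following lemma combines the monotonicity of generalized power methods (Journée et al. 2010) with the Kato-Temple inequality (Kato 1949). We derive both in the proof.

**Lemma 1** *Let $\{M_S\}_{S\in\mathcal R}$ be a finite family of symmetric positive semidefinite matrices. Suppose that*

$$h_{k+1}=M_{S_k}h_k,\qquad S_k\in\operatorname*{argmax}_{S\in\mathcal R}h_k^TM_Sh_k,$$

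*and that each $S\in\mathcal R$ occurs infinitely often. Let $V$ be the span of all vectors $v$ for which some $\nu$ satisfies $M_Sv=\nu v$ for every $S\in\mathcal R$. Then $h_k\in V$ for all large $k$.*

*Proof.* The matrices agree on $V$ and preserve both $V$ and $V^\perp$. Hence the projection $u_k$ of $h_k$ onto $V^\perp$ obeys the same recursion and the same maximization rule. It suffices to show that some $u_k$ vanishes. Suppose that none does.

Put $a_k=\|u_k\|^2$, $b_k=u_k^TM_{S_k}u_k$, and $r_k=b_k/a_k$. Since $M_{S_k}u_k\ne0$, we have $b_k>0$. The Cauchy-Schwarz inequality for $M_{S_k}$, followed by the maximization rule, gives

$$a_{k+1}^2=(u_k^TM_{S_k}u_{k+1})^2\le b_k\,u_{k+1}^TM_{S_k}u_{k+1}\le b_kb_{k+1}.$$

Equivalently, $a_{k+1}/a_k\le r_kr_{k+1}$. Let $\bar u_k=u_k/\|u_k\|$ and $\delta_k=\|M_{S_k}\bar u_k-r_k\bar u_k\|$. Then

$$\delta_k^2=a_{k+1}/a_k-r_k^2\le r_k(r_{k+1}-r_k). \tag{6}$$

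Thus $r_k$ is nondecreasing. It is bounded, so it has a limit $\nu>0$.

Choose $\gamma\in(0,\nu)$ so that no $M_S$ has an eigenvalue in $(\nu-2\gamma,\nu)$. Then $(M_S-\nu I)(M_S-(\nu-2\gamma)I)\succeq0$. Evaluating this form at $\bar u_k$ with $S=S_k$ gives, for large $k$,

$$\delta_k^2\ge(\nu-r_k)(r_k-\nu+2\gamma)\ge\gamma(\nu-r_k).$$

Together with (6), this yields $\nu-r_{k+1}\le(1-\gamma/\nu)(\nu-r_k)$. By (6) again, $\delta_k$ decays geometrically.

Since $\|\bar u_{k+1}-\bar u_k\|\le2\delta_k/r_k$, the vectors $\bar u_k$ converge to a unit vector $v\in V^\perp$. Passing to the limit along the occurrences of each $S$ gives $M_Sv=\nu v$. Hence $v\in V$, a contradiction. ∎

**Proof of (i).** Each $\Phi_S$ is a nonnegative convex quadratic. There is therefore $c>0$ with

$$\|\nabla\Phi_S(x)\|^2\ge c\,(\Phi_S(x)-\min\Phi_S)\quad\text{for all }S,x. \tag{7}$$

By (2) and (3), $F_k$ decreases to a limit $F_*$ and $\nabla\Phi_{S_k}(x_k)\to0$. Let $\mathcal R$ consist of the selections that occur infinitely often. Discard finitely many iterates so that $S_k\in\mathcal R$ always.

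By (7), $\min\Phi_S=F_*$ for every $S\in\mathcal R$. Consequently,

$$F_k-F_{k+1}\ge c\,\eta^{-2}(\eta-L/2)(F_k-F_*).$$

So $F_k-F_*$ decays geometrically, and by (2) so does $\|x_{k+1}-x_k\|$. Thus $x_k$ converges R-linearly to a point $x_*$, which minimizes every $\Phi_S$ with $S\in\mathcal R$.

**Proof of (ii).** Put $h_k=x_k-x_*$ and $M_S=I-\nabla^2\Phi_S/\eta$. The condition $\eta\ge L$ gives $M_S\succeq0$. For $S\in\mathcal R$,

$$\Phi_S(x_*+h)=F_*+\tfrac\eta2\big(\|h\|^2-h^TM_Sh\big).$$

By (3), the hypotheses of Lemma 1 hold. Hence $h_k$ eventually lies in a subspace on which all these matrices agree. For large $k$, it follows that $h_k=\sum_j\nu_j^kv_j$ for finitely many fixed vectors $v_j$ and numbers $\nu_j>0$.

Each quantity $\|D_ix_k\|^2-\tau_i^2$ is then a finite linear combination of sequences $\beta^k$ with distinct $\beta>0$. Such a combination either vanishes identically or eventually has the sign of its leading coefficient. Therefore $S_k$ is eventually constant.

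From then on $z_k$ is a fixed linear function of $x_k$, so it converges R-linearly to some $z_*$. By lower semicontinuity, $z_*$ minimizes $F(x_*,\cdot)$. By (1), $\nabla_xF(x_*,z_*)=0$. Since $F$ is a smooth function plus $g(z)$, the limit is critical. ∎

### Proof of Theorem 3

**(i)** The sequence $\{z_k\}$ is bounded because $\|z_k\|\le\|Dx_k\|$. The function $\min_zF(\cdot,z)$ is continuous, and at each limit point $(\bar x,\bar z)$ the vector $\bar z$ minimizes $F(\bar x,\cdot)$. Thus $F$ equals $F_*=\lim F_k$ on the compact set of limit points.

If some $F_k=F_*$, then $x_k$ is eventually constant by (2). Otherwise we apply the uniformized KL property (Bolte, Sabach, and Teboulle 2014, Lemma 6). It provides a concave increasing function $\varphi\ge0$ such that, for large $k$,

$$\varphi'(F_k-F_*)\operatorname{dist}(0,\partial F(x_k,z_k))\ge1 .$$

We have $(\eta(x_k-x_{k+1}),0)\in\partial F(x_k,z_k)$. Concavity and (2) then give

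$$\varphi(F_k-F_*)-\varphi(F_{k+1}-F_*)\ge\Big(1-\frac L{2\eta}\Big)\|x_{k+1}-x_k\| .$$

Summing proves (i).

**(ii)** By (1), $D^Tz_k$ converges. Suppose that the bounded sequence $\{z_k\}$ has distinct limit points $z$ and $\tilde z$. Then

$$D^T(z-\tilde z)=0. \tag{8}$$

*One-row blocks.* Each $z_k^i$ is a fixed nondecreasing function of the scalar $D_ix_k$. Choose $k,l$ with $z_k$ close to $z$ and $z_l$ close to $\tilde z$. Whenever $z^i\ne\tilde z^i$, the number $D_i(x_k-x_l)$ is nonzero and has the sign of $z^i-\tilde z^i$. Hence $\langle z-\tilde z,D(x_k-x_l)\rangle>0$, contradicting (8).

*Laminar groups.* Put $r_i=\|D_ix_*\|$. We can write $z^i-\tilde z^i=\gamma_iD_ix_*$, taking $\gamma_i=0$ if $r_i=0$. By (8),

$$\sum_{i:\,j\in G_i}\gamma_i=0\quad\text{for every }j\in\operatorname{supp}x_*. \tag{9}$$

The only possible limits of $\|z_k^i\|$ are $\pi_i(r_i)$ and the right limit $\pi_i(r_i+)$. For $l$ far along a subsequence converging to $\tilde z$, it follows that

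$$\gamma_i>0\ \Rightarrow\ \|D_ix_l\|\le r_i,\qquad\gamma_i<0\ \Rightarrow\ \|D_ix_l\|>r_i .$$

Choose $G_a$ maximal under inclusion among the groups with $\gamma_i\ne0$. Exchanging the roles of $z$ and $\tilde z$ if necessary, assume that $\gamma_a>0$. By (9), each element of $G_a\cap\operatorname{supp}x_*$ lies in a group with $\gamma_i<0$. Laminarity and maximality force these groups to lie inside $G_a$.

Their distinct maximal members form a nonempty disjoint family $\{G_i\}_{i\in J}$ covering $G_a\cap\operatorname{supp}x_*$. We obtain the contradiction

$$r_a^2\ge\|D_ax_l\|^2\ge\sum_{i\in J}\|D_ix_l\|^2>\sum_{i\in J}r_i^2=r_a^2 .$$

Thus $z_k$ converges in both cases, and the limit is critical as in Theorem 2. For the ℓ₀ and capped-ℓ₁ penalties, $S_k$ is then eventually constant. Each block update is eventually a fixed nonexpansive map, namely zero, soft thresholding, or the identity. This gives the remaining assertions. ∎

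### Proof of Theorem 4

**(i)** Here $DD^T=I$. Put $s=\rho/\eta$ and $\delta=s\tau\sqrt K$. Since $\|Dx_k-z_k\|\le\tau\sqrt K$, iteration (1) gives

$$\|x_{k+1}-\hat x\|\le(1-1/\kappa)\|x_k-\hat x\|+\delta .$$

By (4), all iterates lie in the ball of radius $\kappa\delta$ about $\hat x$. On this ball, $f$ varies by at most $\eta\kappa^2\delta^2/2$. The function $\frac\rho2\sum_i\min(\|D_ix\|^2,\tau^2)$ is $\eta\delta$-Lipschitz, so it varies by at most $2\eta\kappa\delta^2$. Since $\kappa\ge1$, inequality (2) yields

$$\sum_k\|x_{k+1}-x_k\|^2\le5\kappa^2\delta^2 .$$

Write (1) as $x_{k+1}=Bx_k+sD^Tz_k+A^Ty/\eta$, where $0\preceq B\preceq I$. Taking differences gives

$$s\|z_{k+1}-z_k\|\le\|x_{k+2}-x_{k+1}\|+\|x_{k+1}-x_k\| .$$

Hence $\sum_k\|z_{k+1}-z_k\|^2\le20\kappa^2K\tau^2$. Each change of selection contributes more than $\tau^2$, which proves (i).

**(ii)** We first construct an idealized system of relays.

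**Lemma 2** *Let $m=4n+2$ and $T=3^n-1$. There are a strictly lower triangular $N\in\mathbb R^{m\times m}$, a set $R\subseteq\{4,\dots,m\}$ of size $3n$, and sequences $(v_k^i)_{0\le k\le T}$ such that $v_k^i\ne0$ for $i\in R$ and*

$$v^i_{k+1}-v^i_k=\sum_{j<i}N_{ij}v^j_k+\mathbf I(i\in R)\operatorname{sign}v^i_k\qquad(0\le k<T). \tag{10}$$

*Moreover, the vector $(\operatorname{sign}v_k^i)_{i\in R}$ changes at every step.*

*Proof.* Write $(\Sigma a)_k=\sum_{j=0}^{k-1}a_j$. For $k\in\mathbb Z$, let $\chi^\ell_k=(-1)^{\lfloor k/\ell\rfloor}$. Begin with $v^1_k=1$ and $v^2_k=k$, and append four sequences at each stage. Let $\mathcal V$ denote the span of the sequences constructed so far, restricted to $0\le k\le T$.

We maintain the following invariant. After $s$ stages, $\mathcal V$ contains $\Sigma\sigma$, where $\sigma_k=\chi^\ell_{k-s}$ and $\ell=3^{n-s}$. This holds for $s=0$, because then $\sigma_k=1$ for $0\le k\le T$.

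Assume the invariant for some $s<n$. Define

$$Q(j)=\tfrac12j(\ell-1-j)+\tfrac\ell4,\qquad W_{q\ell+j}=(-1)^qQ(j)\quad(q\in\mathbb Z,\ 0\le j<\ell).$$

Since $Q(-1)=-Q(\ell-1)$ and $Q(\ell)=-Q(0)$, we have $W_{k+1}-2W_k+W_{k-1}=-\chi^\ell_k$ for every integer $k$.

Put $w_k=W_{k-s-1}$. Its forward difference is a constant minus $\Sigma\sigma$, and so belongs to $\mathcal V$. Append $w$ with an index outside $R$.

Choose $c$ with $Q(\ell/3-1)<c<Q(\ell/3)$. For each $a\in\{0,c,-c\}$, the sequence $w-a$ never vanishes. Append

$$v=\Gamma(w-a)+\Sigma\operatorname{sign}(w-a)$$

with an index in $R$, taking $\Gamma$ so large that $\operatorname{sign}v=\operatorname{sign}(w-a)$ on $0\le k\le T$. This sequence satisfies an equation of the form (10). The enlarged span contains $\Sigma\operatorname{sign}(w-a)$.

For $0\le j<\ell$, we have $Q(j)>0$, and $Q(j)>c$ exactly when $\ell/3\le j<2\ell/3$. Therefore

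$$\operatorname{sign}w_k-\operatorname{sign}(w_k-c)-\operatorname{sign}(w_k+c)=\chi^{\ell/3}_{k-s-1},$$

which restores the invariant. At the last stage, a fixed linear combination of three relay signs equals $(-1)^{k-n}$. At least one of them must therefore change at every step. ∎

*The instance.* Put

$$\eta=1,\qquad\mu=1-\frac1{2\omega},\qquad\rho=2\mu\varepsilon,\qquad\lambda_i=\rho/2,$$

where $\varepsilon>0$ will be small. All thresholds equal 1. Constants in $O(\cdot)$ below may depend on $n$ and $\omega$.

For $i\notin R$, introduce a variable $U^i$ forming a singleton group. For $i\in R$, introduce variables $Y^i,X^{i,+},X^{i,-}$ and the two groups $\{Y^i,X^{i,\pm}\}$. This gives $d=10n+2$ and $K=7n+2$. For $i\in R$, use orthonormal coordinates $P^i,U^i$ defined by $X^{i,\pm}=(P^i\pm U^i)/\sqrt2$.

Let $C$ be symmetric with zero diagonal and $C_{ij}=\varepsilon^{i-j}N_{ij}$ for $i>j$. Define

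$$\Psi=\frac{1-\mu}2\big(\|U\|^2+\|P\|^2\big)-\frac\mu2U^TCU+\frac{1-\mu^2}2\sum_{i\in R}(Y^i-1)^2,$$

$$f=\Psi-\frac\rho2\sum_{i\notin R}(U^i)^2-\frac\rho4\sum_{i\in R}\big[(P^i)^2+(U^i)^2+2(Y^i)^2\big].$$

As $\varepsilon\to0$, the Hessian of $f$ tends to a diagonal matrix with entries $1-\mu$ and $1-\mu^2$. Its condition number tends to $1+\mu<2$. Also $\kappa\to2\omega$ and $L\to1-\mu^2<1/\omega$. The required spectral bounds thus hold for small $\varepsilon$.

*The orbit.* Suppose that a selection $S$ consists of exactly one group $\{Y^i,X^{i,\sigma^i}\}$ for each $i\in R$, where $\sigma^i=\pm1$. Up to a constant,

$$\Phi_S=\Psi-\mu\varepsilon\sum_{i\in R}\sigma^iP^iU^i .$$

Run the gradient steps (3) with the prescribed signs $\sigma^i_k=\operatorname{sign}v^i_k$. We will check afterwards that AFBS makes these selections. Substitute

$$U^i_k=\mu^k\varepsilon^{i+1}u^i_k,\qquad P^i_k=\mu^k\varepsilon^ip^i_k,\qquad Y^i_k=1-\tfrac14\mu^{2k}\varepsilon^{2i},$$

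with $u_0=v_0$ and $p_0^i=1$. The formula for $Y_k^i$ solves its recursion exactly. The other equations become

$$u^i_{k+1}=u^i_k+\sum_{j<i}N_{ij}u^j_k+\sum_{j>i}\varepsilon^{2(j-i)}N_{ji}u^j_k+\sigma^i_kp^i_k,\qquad p^i_{k+1}=p^i_k+\varepsilon^2\sigma^i_ku^i_k,$$

where the term $\sigma_k^ip_k^i$ and the second equation are present only for $i\in R$.

The solutions are polynomials in $\varepsilon^2$. By (10), they equal $(v_k^i,1)$ at $\varepsilon=0$. Hence $u^i_k=v^i_k+O(\varepsilon^2)$ and $p^i_k=1+O(\varepsilon^2)$ for $0\le k\le T$. For $i\in R$, we obtain

$$\begin{aligned}(Y^i_k)^2+(X^{i,\pm}_k)^2-1&=\tfrac12\mu^{2k}\varepsilon^{2i}\Big[(p^i_k\pm\varepsilon u^i_k)^2-1+\tfrac18\mu^{2k}\varepsilon^{2i}\Big]\\&=\mu^{2k}\varepsilon^{2i+1}\big(\pm v^i_k+O(\varepsilon)\big).\end{aligned}$$

The singleton groups have norm $O(\varepsilon^2)$. The finitely many numbers $v_k^i$ with $i\in R$ are nonzero. For small $\varepsilon$, the prescribed groups therefore lie strictly above the threshold, and all others lie strictly below it. By induction, this is the AFBS orbit for $0\le k\le T$. Lemma 2 gives $T$ changes, each moving $z_k$ by more than 1.

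*Initialization and stability.* The minimizer $\hat x$ of $f$ has $U=P=0$ and $Y^i=1+\rho/(1-\mu^2-\rho)$. Since $1-\mu^2-\rho$ is an eigenvalue of $\nabla^2f$,

$$\|x_0-\hat x\|\le\kappa\rho\sqrt{3n}+O(\varepsilon^2)<\kappa\rho\sqrt K$$

for small $\varepsilon$. This proves (4). Finally, the selections are determined by finitely many strict inequalities, so they persist under small perturbations. ∎

### Proof of Theorem 5

Use the groups $\{1,3\}$ and $\{2,3\}$ in $\mathbb R^4$. Set $\rho=1$, $\lambda_i=1/2$, $\eta=4\omega$, and $\mu=1-1/\eta$. Let $f_0(x)=\frac12\|x-2e_3\|^2$ and $a_k=\varepsilon\exp(-k^2)$, with $0<\varepsilon<1$. For even $k$, put

$$\xi_k=(a_k,\,0,\,1-a_k^2/4,\,\mu^k),$$

and exchange the first two coordinates for odd $k$. The selections at these points alternate without ties.

For the loss $f_0$, the step associated with either selection fixes $e_3$ and multiplies the fourth coordinate by $\mu$. It therefore sends $\xi_k$ to $\xi_{k+1}+\gamma_k/\eta$, where $\|\gamma_k\|\le C_\omega a_k$ for a constant $C_\omega$.

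Let $r_k=(1-\mu)\mu^k/2$. The closed balls with centers $\xi_k$ and radii $r_k$ are disjoint, as their fourth coordinates show. Choose a smooth function $\beta$ supported in the unit ball with $\beta(0)=1$, and define

$$f(x)=f_0(x)+\sum_{k\ge0}\beta\Big(\frac{x-\xi_k}{r_k}\Big)\langle\gamma_k,x-\xi_k\rangle .$$

The derivatives of order $j$ of the $k$th summand are $O(a_kr_k^{1-j})$, which is summable in $k$ for every $j$. Thus $f$ is $C^\infty$, and $\frac12I\preceq\nabla^2f\preceq\frac32I$ for small $\varepsilon$. This gives (A2), (A3), and $L\le7/2$, so $\eta\ge\omega L$. Since $\nabla f(\xi_k)=\nabla f_0(\xi_k)+\gamma_k$, AFBS started at $\xi_0$ follows $\{\xi_k\}$.

It remains to check the KL property at a point $(\bar x,\bar z)$ with value $\bar F$. Nearby points with $F<\bar F+1/4$ have the same nonzero blocks as $\bar z$. On the subspace where the other blocks vanish, $F$ agrees locally with a smooth strongly convex function. Every subgradient of $F$ projects onto the gradient of that function. Strong convexity then gives $\operatorname{dist}(0,\partial F)^2\ge c\,(F-\bar F)$ at these points for some $c>0$, which is the KL inequality with exponent $1/2$. ∎
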